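# A square-root lower bound for monotone conditions of existence and uniqueness in paired comparison models with many options

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with Thurstone-type paired comparison models with an odd number $s$ of options. The strengths of the $n$ objects and all borders between the options are estimated by maximum likelihood. The known graph conditions for a unique estimate are monotone: they are built by "and" and "or" from statements that certain judgments have occurred. We prove a limit on the efficiency of all such conditions when the number of options is large. We consider equally spaced strengths and borders, uniformly random pairs, $s=n^{\alpha+o(1)}$ with $0<\alpha<1$, and options whose width is a sufficiently large power of $\ln n$. Here $n(\ln n)^{O(1)}$ comparisons give a unique estimate with probability tending to 1. With at most $ns^{1/2-\varepsilon}$ comparisons, however, every sufficient monotone condition of size at most $\exp(s^{\varepsilon/13})$ holds with probability tending to 0. The exponent $1/2$ is sharp, as shown by a condition of polynomial size based on common opponents.

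## 1 Introduction

Paired comparisons turn relative judgments into ratings. In the stochastic models going back to Thurstone (1927) and Bradley and Terry (1952), a judgment tells which interval contains a noisy difference of two strengths. Agresti (1992) treats the case of many ordered options. Before such a model is fitted, one has to know whether the maximum likelihood estimate (MLE) exists and is unique.

The traditional answers are graph conditions. For two options, Ford (1957) requires the graph of the wins to be strongly connected. Bong and Rinaldo (2022) use this to estimate the probability of existence. For three options, Gyarmati et al. (2023) compare the conditions DC of Davidson (1970), the conditions MC of Orbán-Mihálykó et al. (2019), and their own generalization SC. They simulate random comparisons of objects with equally spaced strengths, and measure a condition by the proportion of the evaluable data sets that it recognizes. For SC this proportion quickly approaches 1. They leave two tasks open: an exact condition for three options, and the extension to more options. The first was settled by a further graph condition in Gyarmati et al. (2025).

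For any number of options, existence can be decided by linear programming (Silvapulle and Burridge, 1986; Sablica et al., 2026). These results do not tell whether a condition of the type DC, MC or SC can stay efficient as the options multiply.

We show that it cannot. We keep the sampling scheme and the efficiency measure of Gyarmati et al. (2023). We let the number $s$ of the options grow, and take their width to be at least a fixed power of $\ln n$. Up to powers of this width, the MLE needs $n$ comparisons, while the best sufficient monotone condition of polynomial size needs $n\sqrt s$.

In the language of complexity theory, this is an average-case lower bound for monotone circuits. Monotone circuits are known to be weak for some problems solvable in polynomial time, such as perfect matching (Cavalar et al., 2025a) and rank conditions (Cavalar et al., 2025b, 2026). Those bounds use input distributions chosen for the proof. Here the distribution is prescribed by the statistical model, and we determine the sample size at which the weakness ends. Our proof follows the approximation method of Razborov (1985) and Alon and Boppana (1987), with robust sunflowers as in Rossman (2014). Other borrowed tools are named where they are used. The main new difficulty is that equally spaced parameters create many exact linear dependencies among the judgments.

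Section 2 describes the model. Section 3 defines monotone conditions and introduces the common-opponent condition. Section 4 states the results on efficiency, and Section 5 summarizes them. The longer proofs are in Appendices A and B.

## 2 The model

There are $n\ge2$ objects with strengths $m_1,\dots,m_n$, and $s=2k+1\ge3$ options, indexed by $q=-k,\dots,k$. The borders $0<d_1<\dots<d_k$ define the intervals

$$I_0=[-d_1,d_1],\qquad I_q=[d_q,d_{q+1}]\ \ (1\le q<k),\qquad I_k=[d_k,\infty),\qquad I_{-q}=-I_q .$$

A comparison of $i$ with $j$ gives the *judgment* $(i,j,q)$ if $m_i-m_j+\eta\in I_q$. The endpoints have probability zero. The judgments $(i,j,q)$ and $(j,i,-q)$ are identified.

The errors $\eta$ are independent, with a fixed distribution function $F\in\mathbb F$. As in Gyarmati et al. (2023), this means that $0<F<1$, that $F$ is three times continuously differentiable, and that its density is symmetric and strictly log-concave. The case $k=1$ is their model.

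Let $A_{i,j,q}$ be the number of the judgments $(i,j,q)$. The likelihood is

$$\mathcal L=\prod_{i<j}\prod_q P(m_i-m_j+\eta\in I_q)^{A_{i,j,q}}.$$

The data matrix $A$ is *evaluable* if $\mathcal L$ has exactly one maximizer under $m_1=0$ and $0<d_1<\dots<d_k$. All $k$ borders are estimated.

## 3 Monotone conditions for the existence and uniqueness

Consider vectors $\theta=(\mu_1,\dots,\mu_n,\delta_1,\dots,\delta_k)$ with $0\le\delta_1\le\dots\le\delta_k$. Such a vector is *compatible* with $(i,j,q)$ if $\mu_i-\mu_j$ lies in the closed interval $I_q$ formed from the borders $\delta$. It is *trivial* if $\mu$ is constant and $\delta=0$. The next lemma is the known separation criterion (see Sablica et al., 2026) in the present notation.

**Lemma 1.** *The data are evaluable if and only if each of $0,1,\dots,k$ occurs as $|q|$ in some judgment, and only trivial vectors are compatible with all judgments.*

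**Proof.** If $q=0$ is missing, we can decrease $d_1$ without decreasing $\mathcal L$. If a value $|q|\ge1$ is missing, we can likewise increase $d_{|q|}$. If a nontrivial $\theta$ is compatible with the data, normalize it by $\mu_1=0$ and add it to the parameters. Every observed interval $I_q-(m_i-m_j)$ is then replaced by a superset. In none of these cases is there a unique maximizer.

For the converse we use that $\ln F$ is strictly concave, and that $\ln(F(v)-F(u))$ is strictly concave on $u<v$ (Prékopa, 1973; Orbán-Mihálykó et al., 2019). A nonempty set $\{\mathcal L\ge c\}$ with $c>0$ is therefore convex. It is closed, because the lengths of the intervals are bounded away from zero on it.

If this set were unbounded, it would contain a ray, whose direction would be nontrivial. The direction would be incompatible with some judgment, so the probability of that judgment would tend to zero along the ray. Hence the set is compact and the maximum exists.

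By strict concavity, two maximizers give the same observed intervals $I_q-(m_i-m_j)$. Their borders therefore agree, and their difference is compatible with the data. So the difference is zero. ∎

A **monotone condition** is a finite list of statements, each of which is one of the following:

- a constant, "true" or "false";
- an elementary statement "$A_{i,j,q}\ge t$" with an integer $t\ge1$;
- the conjunction or the disjunction of two earlier statements.

The condition *holds* if its last statement is true. Its *size* is the length of the list. It is *sufficient* if every data matrix for which it holds is evaluable, whatever the number of the comparisons.

Suppose that the edges of a directed graph on $p$ nodes are given by earlier statements. Then the Floyd–Warshall recursion expresses all reachability relations by $O(p^3)$ further statements. Connectivity, the existence of a directed cycle and Ford's requirement on all partitions can thus be expressed. In particular, DC, MC and SC are monotone conditions of size $O(n^3)$. The definition also allows larger auxiliary graphs, and graphs built in several rounds.

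Here is a simple condition for any odd $s$. Let $G^{(O)}$ have an edge from $i$ to $i'$ if $i$ has achieved more than $i'$ against a common opponent. That is, $A_{i,j,q}>0$ and $A_{i',j,q'}>0$ for some $j$ and some $q>q'$.

**OC 1.** *Each of $0,1,\dots,k$ occurs as $|q|$ in some judgment.*

**OC 2.** *The graph $G^{(O)}$ is strongly connected.*

**Theorem 1.** *OC 1 and OC 2 together form a sufficient monotone condition OC of size $O(n^3s^2)$.*

**Proof.** Let $\theta$ be compatible with the data. An edge from $i$ to $i'$ gives $\mu_i-\mu_j\ge\mu_{i'}-\mu_j$, so $\mu$ is constant by OC 2. A judgment with $|q|=k$ then gives $\delta_k=0$, and Lemma 1 applies. Each edge is described by $O(ns^2)$ statements. ∎

**Example 1.** Let $n=s=3$. Suppose that 1 is better than 2, 2 is better than 3, and 1 and 3 are equal. This is Example 4 of Gyarmati et al. (2023), where SC fails. The graph $G^{(O)}$ is the cycle $1\to3\to2\to1$, so OC holds.

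The next observation explains why $s$ has to grow in our lower bound.

**Proposition 1.** *There is a necessary and sufficient monotone condition of size $n^{O(s^2)}$.*

**Proof.** Compatibility is a system of inequalities $\mu_j-\mu_i\le\pm\delta_\ell$. Represent each by an arc from $i$ to $j$ whose length is the right-hand side. For $\delta=0$, all solutions are constant exactly when this graph is strongly connected. For a given $\delta\ne0$, a solution exists exactly when no cycle is negative.

The ordered vectors $\delta\ge 0$ without a negative cycle form a pointed cone. It is defined by inequalities with integer coefficient vectors of $\ell_1$-norm at most $n$. If it is not $\{0\}$, then Cramer's rule and Hadamard's inequality give a nonzero integer vector in it with entries at most $n^{k-1}$.

It is therefore enough to require OC 1, strong connectivity, and a negative cycle for each of $n^{O(k^2)}$ vectors $\delta$. Each of the last requirements is a reachability question on the pairs (object, accumulated length), with lengths in $[-n^k,n^k]$. ∎

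## 4 Limits of the efficiency of the conditions

A *situation* is given by positive integers $k,d,b$. The number of the objects and the true parameters are

$$n=4kdb,\qquad m_i^*=(i-1)h\ \text{ with } h=1/b,\qquad d_\ell^*=(2\ell-1)d .$$

Every bounded option thus has width $2d$. We make $N$ independent comparisons, each between a uniformly random pair. Throughout we assume

$$d\ge(\ln n)^7,\qquad k\ge d^2. \tag{1}$$

Limits are taken along any sequence of situations satisfying (1) with $n\to\infty$, for a fixed $F\in\mathbb F$.

First, few comparisons are enough for the estimate itself.

**Theorem 2.** *Assume (1). If $N\ge nd^3$, then the data are evaluable with probability tending to 1.*

The main result says that monotone conditions cannot recognize this.

**Theorem 3.** *Assume (1) and let $n\ge n_0(F)$. Let $r$ be a positive integer with*

$$N\le \frac{n\sqrt k}{(rd)^{12}}. \tag{2}$$

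*Then every sufficient monotone condition of size at most $2^r$ holds with probability at most $1/d$.*

The condition in Theorem 3 may be designed with knowledge of $F$, $N$ and the true parameters. The next theorem shows that $\sqrt k$ is the right power of $k$.

**Theorem 4.** *Assume (1). If $N\ge nd^2\sqrt k$, then OC holds with probability tending to 1.*

Theorem 3 is proved in Appendix A, and Theorems 2 and 4 in Appendix B.

Following the tables of Gyarmati et al. (2023), let MAX be the probability that the data are evaluable. Let X/MAX be the probability that a sufficient condition X holds, divided by MAX. Taking $r=\lceil(\ln n)^2\rceil$ in Theorem 3 gives Table 1.

**Table 1.** Efficiency of sufficient monotone conditions of polynomial size under (1).

| Number of comparisons | MAX | X/MAX |
|---|---|---|
| $nd^3\le N\le n\sqrt k/d^{16}$ | $\to1$ | $\to0$ for every X |
| $N\ge nd^2\sqrt k$ | $\to1$ | $\to1$ for X = OC |

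The first range is nonempty when $k\ge d^{38}$. Hence the gap already appears when $s$ is a sufficiently large power of $\ln n$. With more options, much larger conditions fail as well.

**Corollary 1.** *Fix $0<\alpha<1$ and $0<\varepsilon<1/2$. Assume (1), $s=n^{\alpha+o(1)}$ and $d=n^{o(1)}$.*

*(a) If $nd^3\le N\le ns^{1/2-\varepsilon}$, then $\mathrm{MAX}\to1$, but $\mathrm{X/MAX}\to0$ for every sufficient monotone condition X of size at most $\exp(s^{\varepsilon/13})$.*

*(b) If $N\ge ns^{1/2+\varepsilon}$, then $\mathrm{OC/MAX}\to1$.*

This follows from Theorems 2–4 with $r=\lceil2s^{\varepsilon/13}\rceil$. Suitable situations are given by $k=\lfloor x^\alpha\rfloor$, $b=\lfloor x^{1-\alpha}\rfloor$ and $d=\lceil(\ln x)^8\rceil$ as $x\to\infty$. For these $n$ and $s$, part (a) also shows that a necessary and sufficient monotone condition has size at least $\exp(s^{1/24-o(1)})$.

## 5 Summary

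We have studied how far graph conditions for a unique MLE can be carried when the number of the options grows. In the equally spaced situations satisfying (1), sufficient monotone conditions of polynomial size lose a factor $\sqrt s$ in the number of the comparisons, up to powers of the option width. The common-opponent condition attains this bound. A test of polynomial size that avoids the loss has to be non-monotone, as linear programming is.

The results are asymptotic and make no claim about five- or seven-point scales. We have not optimized the powers of $d$ or the exponent in the size bound. It remains open whether the same loss occurs for options of bounded width.

## Appendix A. Proof of Theorem 3

Fix a sufficient monotone condition of size at most $2^r$. We construct a family of non-evaluable matrices, on all of which its last statement is false. We then show that, with high probability, the condition cannot separate the random data from this family. The steps are (ST1)–(ST6). All estimates are meant for large $n$.

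Put $M=4kd$, and

$$L=\lceil\ln n\rceil,\quad \lambda=\lceil\ln k\rceil,\quad \Omega=2L+\lambda,\quad Q=\Omega/2+1,\quad U=L^4,\quad H=3L^5 .$$

Then $U\Omega\le H$, and (1) gives $d>100L^6$.

Let $V$ be the set of the $n+k$ *variables*, one for each object and one for each border. Each variable has a *centre* $c_v$ and a *weight* $\omega_v$:

- object $i$ has centre $\lfloor m_i^*\rfloor$ and weight $L$;
- border $\ell$ has centre $d_\ell^*$ and weight $\lambda$.

All centres lie in $\{0,\dots,M-1\}$, and each of these numbers is the centre of exactly $b$ objects.

### (ST1) The non-evaluable matrices

A value $y_v$ is *admissible* if it is an integer with $|y_v|\le U\omega_v$. Each variable has at most $d$ admissible values. Let $B\subset\mathbb Z^V$ be the set of the admissible vectors.

For $y\in B$, the vector $c+y$ has positive increasing borders, so it is nontrivial. Let $A(y)$ contain exactly the judgments compatible with $c+y$. Each is repeated more often than any threshold $t$ used in the condition. By Lemma 1, $A(y)$ is not evaluable.

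For two objects $i,j$ and a border $\ell$, write $e=(i,j,\ell)$ and

$$a_e(y)=y_i-y_j-y_\ell,\qquad t_e=a_e(c).$$

Call $e$ a *link* if $|t_e|\le H$. An unordered pair of objects belongs to at most one link. A link is *observed* if its pair has been compared.

Let $E_1$ be the event that all $N$ errors have absolute value at most $L^2-1$. Log-concave densities have exponentially bounded tails and $N\le n^2$, so $P(E_1)\ge1-1/n$.

On $E_1$, every latent difference is within $L^2$ of $c_i-c_j$. Since $|y_i-y_j\pm y_\ell|\le H$ on $B$, we obtain the following.

- A judgment observed on a pair outside the links is compatible with $c+y$ for every $y\in B$.
- A judgment observed on a link $e=(i,j,\ell)$ has $q=\ell$ or $q=\ell-1$.
  - If $q=\ell$, then $t_e\ge-L^2$, and compatibility means $t_e+a_e(y)\ge0$.
  - If $q=\ell-1$, then $t_e\le L^2$, and compatibility means $t_e+a_e(y)\le0$.

### (ST2) Dense sets of links are rarely observed

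Let $T$ be a set of links, let $V(T)$ be the set of its variables, and let $\Phi\subseteq V$. The variables in $V(T)\setminus\Phi$ are called *free*. Their total weight is denoted by $\omega(T|\Phi)$.

The *truncated forms* are the forms $a_e$, $e\in T$, with the variables of $\Phi$ deleted. Let $\kappa(T|\Phi)$ be $|T|$ minus their rank. We call $T$ *dense over* $\Phi$ if

$$\omega(T|\Phi)+\lambda\,\kappa(T|\Phi)\le Q|T|.$$

The empty set is dense.

**Lemma 2.**

*(a) If $J$ is dense over $\Phi$, and a disjoint set $J'$ is dense over $\Phi\cup V(J)$, then $J\cup J'$ is dense over $\Phi$.*

*(b) If the truncated forms of $J$ are minimally dependent and $V(J)\cap\Phi\ne\emptyset$, then $J$ is dense over $\Phi$.*

**Proof.** (a) The weights add. The truncated matrix of $J\cup J'$ is block triangular, so its rank is at least the sum of the two ranks.

(b) Here $\kappa=1$. There are nonzero numbers $\alpha_e$ such that $\sum_{e\in J}\alpha_ea_e$ contains no free variable. Hence every free variable occurs at least twice.

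Call an occurrence *surplus* if it is an occurrence of a variable of $\Phi$, or a third or later occurrence of a free variable. The total weight $\Omega|J|$ of all occurrences equals $2\omega(J|\Phi)$ plus the weight of the surplus ones. Every weight is at least $\lambda$. So $J$ is dense if there are at least two surplus occurrences, and also if $|J|\ge\lambda$.

In the remaining case $|J|<\lambda$, every free variable occurs exactly twice, and a single $v\in\Phi$ occurs, exactly once. By minimality, $J$ is connected through its free variables. All $|\alpha_e|$ are therefore equal, and we may take $\alpha_e=\pm1$. Then $\sum\alpha_ea_e(y)=\pm y_v$.

The coefficients of the objects sum to zero in each $a_e$, so $v$ is a border. Substituting $c$ gives $d\le c_v\le|J|H\le3L^6$, a contradiction. ∎

A *shape* of size $\nu$ is a list of $\nu$ formal links, with integers $|t_e|\le H$ and $|\beta_e|\le L^3$ attached to each. Its formal variables are called *places*, and each place is of object type or of border type. We use three further terms.

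- A *solution* gives admissible values to the places so that $a_e=\beta_e$ for all $e$.
- A *placement* is an injective, type-preserving map from a set of places into $V$.
- A *copy* is a placement of all places that turns the formal links into distinct links with the prescribed numbers $t_e$. It is *observed* if all these links are.

A shape has at most $3\nu$ places. Hence the number of the pairs (shape of size $\nu$, set of places), up to renaming the places, is at most

$$(3\nu)^{3\nu}d^{2\nu}2^{3\nu}=\big((6\nu)^3d^2\big)^\nu. \tag{3}$$

**Lemma 3.** *Fix a shape of size $\nu$ and a placement $\psi$. Consider the copies that extend $\psi$ and whose link set is dense over the range of $\psi$. The expected number of the observed ones is at most $(147\,r^{-12}d^{-11})^\nu$.*

**Proof.** Suppose that such a copy exists. Let it have $u_1$ free objects, $u_2$ free borders and rank deficiency $\kappa$. These numbers are the same for all the copies considered.

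The centres of the free variables satisfy the equations $a_e(c)=t_e$, which have rank $\nu-\kappa$. So there are at most $M^{u_1+u_2-\nu+\kappa}$ choices of the centres. Given its centre, a border is determined, and an object has $b$ choices.

We have $u_2+\kappa-\nu\le\nu$, and density gives $n^{u_1}k^{u_2+\kappa}\le\exp(Q\nu)$. The number of the copies is therefore at most

$$n^{u_1}M^{u_2+\kappa-\nu}\le\Big(\frac{4d}{k}\Big)^\nu n^{u_1}k^{u_2+\kappa}\le\Big(\frac{4d\exp Q}{k}\Big)^\nu\le\Big(\frac{49dn}{\sqrt k}\Big)^\nu .$$

Any $\nu$ given pairs are all compared with probability at most $(N/\binom n2)^\nu\le(3N/n^2)^\nu$. Now apply (2). ∎

### (ST3) Replacing the inequalities by equations

Let $E_2$ be the event that no set $T$ of observed links with $L\le|T|\le L+2r$ is dense over $\{v\}$ for some $v\in V(T)$. Such sizes are at most $3Lr$. By (3) and Lemma 3,

$$1-P(E_2)\le2n\sum_{\nu\ge L}\big((18Lr)^3d^2\cdot147\,r^{-12}d^{-11}\big)^\nu\le1/n .$$

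**Lemma 4.** *On $E_1\cap E_2$ we can attach integers $|\beta_e|\le L^3$ to the observed links so that the following hold.*

*(a) If $y\in B$ and $a_e(y)=\beta_e$, then $c+y$ is compatible with all judgments observed on $e$.*

*(b) If $\sum\alpha_ea_e=0$ is a relation among at most $2r$ observed links, then $\sum\alpha_e\beta_e=0$.*

**Proof.** A *short dependency* is a set of at most $2r$ observed links whose full forms $a_e$ are minimally dependent. Join two short dependencies if they share a variable. The union of a connected class is called a *cluster*. It is enough to verify (b) for short dependencies.

We first show that every cluster has fewer than $L$ links. Suppose not. Choose a variable $v$ of the cluster and start with $J=\emptyset$. While $|J|<L$, put $\Phi=\{v\}\cup V(J)$. By connectedness, the cluster has a short dependency $Z\not\subseteq J$ with a variable in $\Phi$.

The truncated forms of $Z\setminus J$ are dependent. Take a minimally dependent subset $J'$ of them. It has a variable in $\Phi$. Otherwise its full forms would be dependent, which forces $J'=Z$, although $Z$ has such a variable.

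By Lemma 2, $J\cup J'$ is dense over $\{v\}$, and we replace $J$ by this set. The process ends with $L\le|J|\le L+2r$, contrary to $E_2$.

Now fix a cluster and build a directed graph on its objects. For each of its links $e=(i,j,\ell)$:

- draw an arc $i\to j$ of length $t_e$ if $q=\ell$ was observed;
- draw an arc $j\to i$ of length $-t_e$ if $q=\ell-1$ was observed.

The length of an arc $u\to v$ is at least $-L^2$, and it is congruent to $c_u-c_v$ modulo $d$. Thus the length of a simple cycle is a multiple of $d$ and is at least $-L^3>-d$. No cycle is negative.

Let $x_v\in[-L^3,0]$ be the smallest length of a path ending at $v$, the empty path included. Put $\beta_e=x_i-x_j$. The shortest-path inequalities give (a). Moreover, $\beta_e=a_e(x)$ if $x$ is taken to be zero on the borders. This gives (b) within the cluster.

For an observed link outside the clusters, (ST1) provides a $\beta_e$ with $|\beta_e|\le L^2$ that satisfies (a). ∎

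### (ST4) Solving a system without dense parts

The next lemma converts expansion into weights by Hall's theorem, as Feldman et al. (2007) do. It then uses dependent rounding (Gandhi et al., 2006) to reach an exact integer solution.

**Lemma 5.** *Let $T$ be a set of links with $\omega(J|\Phi)\ge Q|J|$ for all $J\subseteq T$, and let $|\beta_e|\le L^3$ be integers. Any admissible values on $\Phi$ can be completed by admissible values of the free variables so that $a_e(y)=\beta_e$ for all $e\in T$.*

**Proof.** Below, $v$ runs over the free variables. By the weighted form of Hall's theorem, there are $p_{e,v}\ge0$, nonzero only if $v$ occurs in $e$, with

$$\sum_vp_{e,v}=1,\qquad\sum_ep_{e,v}\le\omega_v/Q.$$

Start with zero on the free variables. Let $R_e=|\beta_e-a_e(y)|$ be the current residuals. In one round we choose random integers $z_{e,v}\ge0$ with conditional expectations $p_{e,v}R_e$ such that

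$$\sum_vz_{e,v}=R_e,\qquad z_v:=\sum_ez_{e,v}\le\Big\lceil\sum_ep_{e,v}R_e\Big\rceil .$$

This is possible because these constraints define a bipartite transportation polytope. Its vertices are integral, and it contains the point $(p_{e,v}R_e)$.

For each pair $(e,v)$, change $y_v$ by $\pm z_{e,v}$, with the sign that reduces the residual of $e$. The changes belonging to $e$ cancel its residual exactly. Hence the new residual satisfies

$$R_e'\le\sum_{v\in e}\sum_{e'\ne e}z_{e',v}=\sum_{v\in e}z_v-R_e. \tag{4}$$

Taking expectations in the middle expression gives

$$\max_e\mathrm E R_e'\le(\Omega/Q-1)\max_e\mathrm ER_e\le(1-1/L)\max_e\mathrm ER_e.$$

After $\tau=3L^2$ rounds, the expected sum of the residuals is at most $n^2\cdot4L^5\exp(-3L)<1$. So some outcome ends with all residuals zero. We fix this outcome and check admissibility.

For each link, add up its residuals at the beginnings of the $\tau$ rounds. Let the largest sum be $Q\sigma$, attained at the link $e$. For every $v$, the sum of $z_v$ over the rounds is at most $\sigma\omega_v+\tau$. This also bounds the final $|y_v|$.

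Let $w$ be the total weight of the variables of $e$ that lie in $\Phi$. The initial residual of $e$ is at most $Uw+L^3$. Summing (4) over the rounds gives

$$2Q\sigma-(Uw+L^3)\le\sigma(\Omega-w)+3\tau .$$

Since $2Q=\Omega+2$ and $L^3+3\tau\le U$, we get $\sigma(w+2)\le U(w+1)$. Therefore

$$\sigma\le U-\frac U{\Omega+2}\le U-\tau,$$

and $|y_v|\le\sigma\omega_v+\tau\le U\omega_v$. ∎

### (ST5) Every statement has few minimal blocking placements

For a statement $g$ of the condition, let $Y_g$ be the set of those $y\in B$ for which $g$ is false on $A(y)$. We first remove small exceptional sets, in the manner of Garg et al. (2020).

A *cylinder* is a subset of $B$ obtained by prescribing at most $6r$ coordinates. There are at most $n^{12r}$ cylinders. Put $\epsilon=2^{-r-1}n^{-12r}$, so that $\ln(1/\epsilon)\le14rL$.

Start with $B'=B$. As long as some statement $g$ and some cylinder $D$ satisfy $0<|B'\cap Y_g\cap D|\le\epsilon|B|$, delete this intersection from $B'$. Each pair $(g,D)$ is used at most once, so at least half of $B$ remains. Put $Y_g'=Y_g\cap B'$. For all $g$ and $D$,

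$$Y_g'\cap D=\emptyset\quad\text{or}\quad|Y_g'\cap D|>\epsilon|B|. \tag{5}$$

These sets do not depend on the random data.

Fix $g$ and a shape of size at most $2r$. A placement $\psi$ with domain $C$ is *blocking* if there is no $y\in Y_g'$ for which $y\circ\psi$ agrees on $C$ with a solution of the shape. It is *minimal* if no proper restriction of it is blocking.

The next lemma is a robust sunflower argument. It combines a random partition (compare Cavalar et al., 2025a), a spread subfamily (Alweiss et al., 2021) and Janson's inequality (as in Rossman, 2014).

We use that inequality in the following form (Janson et al., 2000, Theorem 2.14). Mark the elements of a finite set independently, and let $X$ count the fully marked members of a family of nonempty subsets. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members, equal ones included, of the probability that both are fully marked. Then $P(X=0)\le\exp(-(\mathrm EX)^2/(2\bar\Delta))$.

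**Lemma 6.** *There are at most $(r^3d^2)^{|C|}$ minimal blocking placements with domain $C$.*

**Proof.** Suppose that there are more. Then $1\le|C|\le6r$. Put $K=r^2d^2/6$.

Colour $V$ uniformly at random with the places of $C$. A given placement sends every place to a variable of its own colour with probability $|C|^{-|C|}$. Fix a colouring for which more than $K^{|C|}$ of our placements do so, and keep only these.

Choose a maximal $C_0\subseteq C$ for which some placement $\psi_0$ of $C_0$ has more than $K^{|C\setminus C_0|}$ extensions among the kept placements. Let $\mathcal F$ be the family of these extensions, and let $u=|C\setminus C_0|$. Then $u\ge1$. By maximality, prescribed images of $j\ge1$ further places are shared by at most $K^{u-j}<K^{-j}|\mathcal F|$ members of $\mathcal F$.

The placement $\psi_0$ is a proper restriction of a minimal blocking placement, so it is not blocking. Hence there is a solution $x$ such that the cylinder

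$$D=\{y\in B:\ y\circ\psi_0=x\text{ on }C_0\}$$

meets $Y_g'$. By (5), a uniform $y\in D$ lies in $Y_g'$ with probability greater than $\epsilon$.

Consider the variables $\psi(p)$ with $\psi\in\mathcal F$ and $p\in C\setminus C_0$. Owing to the colouring, each belongs to just one place $p$, and none is prescribed in $D$. Mark such a variable if its coordinate in $y$ equals $x_p$. The marks are independent, and each has probability at least $1/d$. By discarding marks independently, we make each probability exactly $1/d$.

Let $X$ count the $\psi\in\mathcal F$ for which $\psi(C\setminus C_0)$ is fully marked. Since $ud\le K$,

$$\frac{\bar\Delta}{(\mathrm EX)^2}\le\sum_{j=1}^u\binom uj\Big(\frac dK\Big)^j\le\frac{2ud}K.$$

Consequently $P(X=0)\le\exp(-K/(4ud))\le\exp(-rd/144)\le\epsilon$.

If $X>0$, then $y\circ\psi=x$ on $C$ for a blocking $\psi$, so $y\notin Y_g'$. Thus $y\in Y'_g$ has probability at most $\epsilon$, a contradiction. ∎

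Let $\mathcal T_g$ consist of the link sets of all copies with the following three properties:

- the shape has size between 1 and $2r$;
- the copy extends a placement $\psi$ that is minimal blocking for $g$ and this shape;
- the link set is dense over the range of $\psi$.

The family $\mathcal T_g$ does not depend on the data. By (3) and Lemmas 3 and 6, the expected number of its observed members of size $\nu$ is at most

$$\big((12r)^3d^2\cdot(r^3d^2)^3\cdot147\,r^{-12}d^{-11}\big)^\nu\le d^{-2\nu}.$$

Let $g^*$ be the last statement. Let $E_3$ be the event that no member of $\mathcal T_{g^*}$ is observed, and that no $\mathcal T_g$ has an observed member with more than $r$ links. Then

$$1-P(E_3)\le2d^{-2}+2^{r+1}d^{-2(r+1)}\le3d^{-2}.$$

### (ST6) Completion of the proof

Assume $E_1\cap E_2\cap E_3$. This event has probability at least $1-2/n-3/d^2\ge1-1/d$. Take the numbers $\beta_e$ from Lemma 4.

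Say that a set $T$ of observed links *excludes* $g$ if no $y\in Y_g'$ satisfies $a_e(y)=\beta_e$ for all $e\in T$.

**Lemma 7.** *If $T$ is an inclusion-minimal set excluding $g$ and $1\le|T|\le2r$, then $T\in\mathcal T_g$.*

The idea that a minimal contradictory system cannot expand comes from lower bounds for resolution (Ben-Sasson and Wigderson, 2001).

**Proof.** The full forms of $T$ are independent. Otherwise, by Lemma 4(b), one equation would follow from the others and could be omitted.

Regard $T$, with its numbers $t_e$ and $\beta_e$, as a shape. The identity placement is blocking. Choose a minimal blocking restriction $\psi$ of it, with range $\Phi_0$. We have to show that $T$ is dense over $\Phi_0$.

Let $J\subseteq T$ be a maximal subset that is dense over $\Phi_0$, and suppose $J\ne T$. Put $\Phi=\Phi_0\cup V(J)$. By Lemma 2(a), no nonempty subset of $T\setminus J$ is dense over $\Phi$.

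The forms of $T\setminus J$ remain independent after the variables of $\Phi$ are deleted. Indeed, a minimally dependent subset would have a variable in $\Phi$, since the full forms are independent. It would then be dense by Lemma 2(b). It follows that $\omega(J'|\Phi)>Q|J'|$ for all nonempty $J'\subseteq T\setminus J$.

By the minimality of $T$, some $y\in Y_g'$ satisfies the equations of $J$. Keep its values on $\Phi$ and apply Lemma 5 to $T\setminus J$. We obtain a solution of the whole shape that agrees with $y$ on $\Phi_0$. This is impossible, because $\psi$ is blocking. ∎

We now show by induction along the list that *every statement that is true for the data is excluded by a set of at most $r$ observed links.*

- The constant "true" is excluded by the empty set.
- A true elementary statement concerns an observed judgment. If its pair is outside the links, the empty set excludes it by (ST1). Otherwise its link excludes it by Lemma 4(a).
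- If $g=g_1\vee g_2$ is true, then one part, say $g_1$, is true. Since $Y_g'\subseteq Y_{g_1}'$, the set excluding $g_1$ also excludes $g$.
- If $g=g_1\wedge g_2$ is true, then both parts are true, and $Y_g'=Y_{g_1}'\cup Y_{g_2}'$. The union of their two sets excludes $g$ and has at most $2r$ links. By Lemma 7 and $E_3$, a minimal excluding subset of it has at most $r$ links.

Suppose that the condition holds for the data. Then $g^*$ has a minimal excluding set $T$ with $|T|\le r$. Sufficiency gives $Y_{g^*}'=B'\ne\emptyset$, so $T$ is nonempty. By Lemma 7, $T$ is an observed member of $\mathcal T_{g^*}$, contrary to $E_3$.

Hence the condition fails on $E_1\cap E_2\cap E_3$, and Theorem 3 is proved. ∎

## Appendix B. Proofs of Theorems 2 and 4

We keep $M=4kd$ and $c_i=\lfloor m_i^*\rfloor$. The $b$ objects with $c_i=w$ form *cell* $w$. Put $\varphi=F(-2)>0$.

Call $(i,j)$ an *$\ell$-pair* if $c_i-c_j\in\{d_\ell^*-1,d_\ell^*\}$. For such a pair $|m_i^*-m_j^*-d_\ell^*|<2$. A comparison of it therefore gives each of the events $q\ge\ell$ and $q<\ell$ with probability at least $\varphi$.

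### Proof of Theorem 2

**(ST1) OC 1 holds with probability tending to 1.** For $0\le q\le k$, at least $nb/4$ pairs have $c_i-c_j=2qd+1$. Each of them gives option $q$ with probability at least $1/2$. So one random comparison gives this value of $|q|$ with probability at least $1/(4n)$. The probability that OC 1 fails is at most $(k+1)\exp(-d^3/4)\to0$.

**(ST2) A uniform bound for the compatible vectors.** Let $p(\theta)$ be the probability that one random comparison is incompatible with $\theta$. Put $p_0=\varphi/(300d^2)$.

The set of the judgments incompatible with $\theta$ is determined by the signs of the forms $\mu_i-\mu_j-\delta_\ell$. By the standard count of the faces of a hyperplane arrangement, $P$ linear forms in $D$ variables have at most $(2P+1)^D$ sign vectors. So there are at most $n^{6n}$ such sets.

Since $n^{6n}\exp(-Np_0)\to0$, with probability tending to 1 every $\theta$ compatible with the data has $p(\theta)<p_0$.

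**(ST3) If $p(\theta)<p_0$, then $\delta_{\lceil k/4\rceil}=0$.** An $\ell$-pair with $\mu_i-\mu_j\ne\delta_\ell$ gives an incompatible judgment with probability at least $\varphi$. Over all $\ell$, there are thus at most $p_0n^2/(2\varphi)$ such pairs.

Choose a uniformly random representative of each cell, independently, and let $g(w)$ be the value of $\mu$ at the representative of cell $w$. For $0\le w<M/2$, call $(w,\ell)$ *faulty* unless

$$g(w+d_\ell^*)-g(w)=g(w+d_\ell^*)-g(w+1)=\delta_\ell .$$

The expected number of the faulty pairs is at most $p_0M^2/(2\varphi)<k^2/35$. Fix representatives with fewer than $k^2/35$ faulty pairs.

Call $\ell$ *good* if it occurs in at most $k/7$ faulty pairs. Fewer than $k/5$ indices are not good. Call $w<M/2$ a *break* if $g(w)\ne g(w+1)$. A break is faulty with every $\ell$, so there are at most $k/7$ breaks.

For each integer $0\le t\le k/2$, there is an $\ell$ such that both $\ell$ and $\ell-t$ are good. Put $\gamma_t=\delta_\ell-\delta_{\ell-t}$. Since $d_\ell^*=d_{\ell-t}^*+2dt$,

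$$g(w+2dt)-g(w)=\gamma_t \tag{6}$$

holds for all but at most $2k/7$ of the integers $w\in[0,kd)$.

Let $t+1\le k/2$. As $4k/7+2dk/7<kd$, some $w$ satisfies (6) for both $t$ and $t+1$ and has no break in $[w+2dt,\,w+2dt+2d)$. Hence $\gamma_{t+1}=\gamma_t$. Since $\gamma_0=0$, all $\gamma_t$ vanish.

Finally take a good $\ell$ with $k/4\le\ell\le k/2$. As $3k/7+dk/7<kd$, some $w$ has the following properties: $(w,\ell)$ is not faulty, (6) holds for $t=\ell-1$, and there is no break in $[w+2d(\ell-1),\,w+d_\ell^*)$. Then $\delta_\ell=g(w+d_\ell^*)-g(w)=0$. The claim follows because $\delta$ is ordered and nonnegative.

**(ST4) The remaining coordinates.** Join two objects if they have a judgment with $|q|<\lceil k/4\rceil$. Consider a block of $\lfloor n/16\rfloor$ consecutive objects. Their strengths differ by at most $kd/4$, whereas $d^*_{\lceil k/4\rceil}\ge(k/2-1)d$. A comparison within the block therefore creates an edge with probability at least $1/2$.

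A partition of the block whose smaller part has $a$ elements is crossed by no edge with probability at most $\exp(-ad^3/40)$. Since $n\sum_{a\ge1}n^a\exp(-ad^3/40)\to0$, all blocks are connected with probability tending to 1. Then the whole graph is connected.

For a vector compatible with the data, (ST2) and (ST3) give $\mu_i=\mu_j$ along every edge. So $\mu$ is constant, and a judgment with $|q|=k$ gives $\delta_k=0$. Lemma 1 completes the proof. ∎

### Proof of Theorem 4

By (1) we have $N\ge nd^3$, so (ST1) above gives OC 1.

For OC 2, use a Poisson number of comparisons with mean $nd^2\sqrt k/2$. This number is at most $N$ with probability tending to 1, and further comparisons preserve OC 2. The numbers of the different judgments are now independent Poisson variables.

Let $G$ be the union of cells $w$ and $w+1$. If $w<M/2$, take as opponents the objects of the cells $w+d_\ell^*$, $1\le\ell\le k$. Otherwise take those of the cells $w+1-d_\ell^*$. In both cases there are $kb$ opponents, all outside $G$.

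Each opponent forms an $\ell$-pair with every member of $G$, with the same $\ell$ and in the same order. So each member of $G$ obtains against it results above, and results below, one fixed border with Poisson means at least

$$\pi=\varphi d^2\sqrt k/n .$$

By (1), $2b\pi\le1$.

Split $G$ into nonempty parts $S$ and $G\setminus S$, the smaller having $a$ elements. The larger has at least $b$ elements. Since $1-\exp(-x)\ge x/2$ on $[0,1]$, a given opponent creates an edge of $G^{(O)}$ from $S$ to $G\setminus S$ with probability at least $ab\pi^2/4$. The opponents act independently, so no such edge exists with probability at most

$$\exp(-akb^2\pi^2/4)=\exp(-a\varphi^2d^2/64).$$

The sum over all $w$ and $S$ is at most $2M\sum_{a\ge1}n^a\exp(-a\varphi^2d^2/64)$, which tends to zero.

With probability tending to 1, the union of any two adjacent cells therefore induces a strongly connected subgraph of $G^{(O)}$. Consecutive unions overlap, so OC 2 holds. ∎
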